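\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\mainmatter

\title{The Approximability of Network Construction with Few Ordered Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Network Construction with Few Ordered Constraints}
\institute{}

\maketitle

\begin{abstract}
Network Construction with Ordered Constraints asks for the fewest edges that make every prefix of each of $r$ given vertex sequences connected. Let $n$ be the number of vertices that occur in the sequences. Huang, Janardhanan and Reyzin gave an $O(\log r+\log n)$-approximation, and a matching lower bound for polynomially many constraints. We show how far the ratio can be improved when there are fewer. Put $\theta(n)=\log_2\log_2 n+\frac12\log_2\log_2\log_2 n$. There is a polynomial-time approximation scheme for $\theta(n)-\omega(1)$ constraints, and unless $\mathrm{P}=\mathrm{NP}$ there is none for $\theta(n)+O(1)$ constraints. When $r$ is both $\omega(\log\log n)$ and $O(\log n)$, the best constant ratio is exactly $2$, again unless $\mathrm{P}=\mathrm{NP}$. When $r$ is $\omega(\log n)$ and at most polynomial, the best ratio is $(1\pm o(1))\ln(r/\log n)$, assuming randomized Gap-ETH. All the lower bounds hold even if every constraint lists all the vertices.
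\end{abstract}

\section{Introduction}\label{sec:intro}

When a rumor or a disease passes through a population, an observer can often record the order in which people were reached, but not who reached whom. Each such record says something about the underlying network, because everyone on the list except the first person has a contact earlier on the list. Huang, Janardhanan and Reyzin~\cite{HJR} proposed finding the sparsest network that explains a collection of records, and proved that this is hard to approximate. Their hard instances contain more outbreaks than people. We are interested in the opposite situation, a large population observed during a few outbreaks, and we ask how many outbreaks it takes to make the problem hard.

An \textbf{ordered constraint} on a vertex set $V$ is a sequence of at least two distinct vertices. A graph on $V$ satisfies it if each vertex of the sequence other than the first has a neighbor earlier in the sequence. In \textbf{Network Construction with Ordered Constraints} (NCOC) the input is a list $\cO_1,\dots,\cO_r$ of ordered constraints, and the goal is a graph with as few edges as possible that satisfies all of them. We write $\OPT$ for the minimum. Vertices that occur in no constraint are irrelevant, so \emph{throughout the paper every vertex occurs in some constraint}, and $n=|V|$. Logarithms written $\log$ are to base $2$. We take $n$ to be large, since instances with boundedly many vertices can be solved by exhaustive search.

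It helps to look at the problem from one vertex at a time. A \textbf{demand} of $v$ is a constraint in which $v$ occurs and is not first. A set of vertices \textbf{serves} this demand if one of its members precedes $v$ in the constraint. A \textbf{serving set} of $v$ is a set that serves all demands of $v$, and $\tau(v)\le r$ is the smallest size of such a set. A graph is feasible exactly when the neighborhood of each vertex is a serving set of that vertex. A feasible graph also has at most $r$ components, because the vertices of each constraint lie in one component. Hence
\begin{equation}\label{eq:basic}
\sum_{v\in V}\tau(v)\le 2\,\OPT\qquad\text{and}\qquad n-r\le \OPT .
\end{equation}

\subsection{Past Work}

In the unordered version of the problem, each constraint is a set that must induce a connected subgraph. Korach and Stern~\cite{KS} treated instances that a tree can satisfy. Chockler~et~al.~\cite{CMTV} and Angluin~et~al.~\cite{AAR} gave logarithmic approximation algorithms and hardness results for general instances. Chen~et~al.~\cite{CKNSSW} showed that the unordered problem is fixed-parameter tractable in the number of constraints. This does not carry over to our setting, where a single constraint stands for up to $n-1$ unordered ones.

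For NCOC, Huang~et~al.~\cite{HJR} obtained an $O(\log r+\log n)$-approximation and proved that no ratio $o(\log n)$ is possible unless $\mathrm{P}=\mathrm{NP}$. They also studied the online problem, which we do not consider. An edge serves at most one demand per constraint, so the greedy set cover algorithm already has ratio $1+\ln r$. The reduction in~\cite{HJR} spends a separate constraint on each pair consisting of a set and an auxiliary vertex, and we know of no earlier hardness result for $n^{o(1)}$ constraints.

Our combinatorial tools come from the theory of order dimension. Dushnik~\cite{Dushnik} introduced suitable families of permutations. Hajnal and Spencer~\cite{Spencer} constructed such families of doubly logarithmic size, and Kierstead~\cite{Kierstead} proved lower bounds on their size. F\"uredi and Kahn~\cite{FK} and Scott and Wood~\cite{SW} used them in the study of posets and graphs of bounded degree. The function $\theta(n)$ is familiar there as the asymptotic order dimension of the complete graph (see~\cite{FHRT,HM}). To our knowledge, it has not previously been connected with network construction.

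Finally, Set Cover with $n$ sets and $t\log n$ elements has a polynomial-time $(\ln t+O(1))$-approximation. This follows from the work of Cygan~et~al.~\cite{CKW} and is stated in this form by Lin and Zheng~\cite{LZ}. Lower bounds for small universes and for subexponential time appear in~\cite{LZ,CHK}. Section~\ref{sec:many} builds on that algorithm and on the reduction of Feige~\cite{Feige}.

\subsection{Our results}

Let
\[
\theta(n)=\log\log n+\tfrac12\log\log\log n .
\]
In Section~\ref{sec:onset} we show that hardness of approximation begins at $\theta(n)$ constraints. For absolute constants $c_0$ and $\eps_0>0$, ratio $1+\eps_0$ is NP-hard with $\theta(n)+c_0$ constraints (Theorem~\ref{thm:apx}). For each $\eps>0$, ratio $1+\eps$ is achievable with $\theta(n)-s$ constraints, where $s$ depends only on $\eps$ (Theorem~\ref{thm:ptas}).

Section~\ref{sec:two} contains our main lower bound: for each $\eps>0$, ratio $2-\eps$ is NP-hard with only $O_\eps(\log\log n)$ constraints (Theorem~\ref{thm:two}). The ratio and the order of the number of constraints are both optimal. Ratio $2$ is achievable with $O(\log n)$ constraints, and a constant below $2$ is achievable with $C\log\log n$ constraints for each fixed $C$ (Theorem~\ref{thm:twoalg}).

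In Section~\ref{sec:many} we treat the remaining range, up to polynomially many constraints (Theorems~\ref{thm:loglower} and~\ref{thm:logupper}). The lower bound there assumes randomized Gap-ETH. Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
number of constraints & achievable & not achievable & assuming\\ \hline
$\theta(n)-\omega(1)$ & $1+\eps$ & & \\
$\theta(n)+c_0$ & $23/12$ & $1+\eps_0$ & $\mathrm{P}\ne\mathrm{NP}$\\
$C\log\log n$, $C$ a large constant & $2-\Omega(1/\log C)$ & $2-(\log C)^{-\Omega(1)}$ & $\mathrm{P}\ne\mathrm{NP}$\\
$\omega(\log\log n)$ and $O(\log n)$ & $2$ & $2-\eps$ & $\mathrm{P}\ne\mathrm{NP}$\\
$\omega(\log n)$ and $n^{O(1)}$ & $\ln\frac{r}{\log n}+5$ & $(1-\eps)\ln\frac{r}{\log n}$ & Gap-ETH\\ \hline
\end{tabular}
\vskip .1in
\caption{Polynomial-time approximation ratios for NCOC. Here $\eps>0$ is an arbitrary constant.}
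\label{tab:results}
\end{table}

\section{The problem with few constraints}\label{sec:few}

A reduction with few constraints has to test many vertices in the same constraint. The danger is that a vertex passes its test by attaching to an unrelated vertex that happens to be listed earlier. We limit this by repeating the tests in several orders.

A family of permutations of a set is \textbf{$k$-suitable} if, for every element $v$ and every set $X$ of at most $k-1$ other elements, some permutation in the family puts $v$ before all of $X$. The property survives restriction to a subset. The next lemma is due to Hajnal and Spencer~\cite{Spencer}. We include the proof to show that the families can be built in polynomial time. The set system in part (b) is the standard one~\cite{KlSp}.

\begin{lemma}\label{lem:suitable}
On a set of $n$ elements one can construct in polynomial time
\begin{enumerate}
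\item[(a)] for each fixed $k$, a $(k+1)$-suitable family of size $O(k2^k\log\log n)$;
\item[(b)] a $3$-suitable family of size $\theta(n)+O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Name the elements by binary strings of length $L=\lceil\log n\rceil\ge k$. A string $y\in\{0,1\}^L$ defines the permutation that sorts the elements $x$ lexicographically by $x\oplus y$. In it, $v$ precedes $x$ exactly when $y$ agrees with $v$ at the first coordinate where $v$ and $x$ differ. So a set of strings $y$ that shows all $2^k$ patterns on every $k$ coordinates defines a $(k+1)$-suitable family.

For (a), there are at most $(2L)^k$ patterns to show. By averaging, one of the $2^L\le 2n$ strings shows at least a $2^{-k}$ fraction of those still missing. Choosing greedily, we finish after at most $k2^k\ln(2L)+1$ strings.

For (b), let $p$ be least with $\binom{p-1}{\lfloor p/2\rfloor-1}\ge L$. The binomial coefficient is $\Theta(2^p/\sqrt p)$, so $p=\theta(n)+O(1)$. Take distinct sets $C_1,\dots,C_L\subseteq[p]$ of size $\lfloor p/2\rfloor$ that contain $1$. Any two of them intersect, neither contains the other, and their union is not $[p]$. For $j\in[p]$, let the $j$th string have a $1$ in coordinate $i$ when $j\in C_i$. These $p$ strings show all four patterns on every two coordinates.
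\qed
\end{proof}

\subsection{The onset of hardness}\label{sec:onset}

\begin{theorem}\label{thm:apx}
There are constants $c_0$ and $\eps_0>0$ such that NCOC is NP-hard to approximate within $1+\eps_0$ on instances with at most $\theta(n)+c_0$ constraints, each a permutation of $V$.
\end{theorem}
\begin{proof}
We reduce from \textbf{3-Dimensional Matching}. An instance consists of disjoint sets $X,Y,Z$ of size $q$ and a set of triples $T\subseteq X\times Y\times Z$. Petrank~\cite{Petrank} proved that there are constants $B$ and $\gamma>0$ for which it is NP-hard to distinguish instances having $q$ disjoint triples from instances having at most $(1-\gamma)q$, even if each element is in at most $B$ triples. We may assume that each element is in at least one triple.

Let $V=X\cup Y\cup Z\cup\{a,b\}$. For $y\in Y$, let $\Gamma(y)$ be the set of elements of $X\cup Z$ that share a triple with $y$. A \textbf{test} for $y$ is a set $S\subseteq\Gamma(y)$ that meets $\{x,z\}$ for every triple $(x,y,z)\in T$. Each $y$ has at most $4^B$ tests, and $\Gamma(y)$ meets $\Gamma(y')$ for at most $2B^2$ elements $y'$. By greedy coloring, we can therefore divide the pairs $(S,y)$, with $S$ a test for $y$, into $O(1)$ classes such that different pairs in a class have disjoint sets $\Gamma(y)$. We split each class further according to whether $S$ meets only $X$, only $Z$, or both. The \textbf{block} of $(S,y)$ is the list of the vertices of $S$ followed by $y$.

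For a permutation $\pi$ of $V$, write $X^\pi$ for $X$ listed in the order $\pi$, and similarly for $Y$ and $Z$. The constraints begin as follows.
\begin{enumerate}
\item[(A)] $(a,X^\pi,Y^\pi,Z^\pi)$, for each $\pi$ in the $3$-suitable family of Lemma~\ref{lem:suitable}(b).
\item[(B)] $(b,Z^\pi,Y^\pi,X^\pi)$, for one fixed $\pi$ and for its reverse.
\item[(C)] Two constraints for each class. Both start with $a$, with $b$, or with $a,b$, according as the tests of the class meet only $X$, only $Z$, or both. One continues with the blocks of the class in some order, and the other with the same blocks in the opposite order.
\end{enumerate}
We complete each constraint to a permutation by appending the missing vertices, first those of $\{a,b\}$, then those of $X\cup Z$, then those of $Y$. There are $\theta(n)+O(1)$ constraints.

Suppose there are $q$ disjoint triples. Take the edge $ab$ and, for each of these triples $(x,y,z)$, the path $a,x,y,z,b$. This graph satisfies (A) and (B). In (C), each vertex of a test is adjacent to one of the starting vertices, and each $y$ has a neighbor in each of its tests. The appended vertices also have earlier neighbors. So $\OPT\le 4q+1$.

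Now let $E$ be any feasible edge set. We first show that
\begin{equation}\label{eq:triple}
\text{if the only neighbors of $y\in Y$ are $x\in X$ and $z\in Z$, then $(x,y,z)\in T$.}
\end{equation}
The set $\Gamma(y)\cap X$ is a test. In the two constraints of its class, all of $Z$ comes after $y$, so $x$ precedes $y$ in both. This puts $x$ in the block of $y$, and hence $x\in\Gamma(y)$. In the same way $z\in\Gamma(y)$. If $(x,y,z)\notin T$, then $\Gamma(y)\setminus\{x,z\}$ is a test. No block of its class contains $x$ or $z$, so $y$ has no earlier neighbor in the constraints of that class. This proves~\eqref{eq:triple}.

Next, each edge other than $ab$ distributes $6$ tokens. An edge at $a$ or $b$ gives all $6$ to its other end. An edge between $Y$ and $X\cup Z$ gives $4$ to its end in $Y$ and $2$ to its other end. Every other edge gives $3$ to each end. Think of $\{a\},X,Y,Z,\{b\}$ as layers from left to right. By (A), each vertex of $X\cup Y\cup Z$ has a neighbor in some layer to its left or three neighbors in its own layer. By (B), it has a neighbor in some layer to its right or two neighbors in its own layer.
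\begin{itemize}
\item A vertex $x\in X$ gets at least $6$ tokens from edges to $\{a\}\cup X$. It gets at least $8$ in all: either it has three neighbors in $X$, or it is adjacent to $a$ and has another neighbor by (B).
\item A vertex $z\in Z$ gets at least $6$ tokens from edges to $\{b\}\cup Z$. It gets at least $8$ in all: either it has three neighbors in $Z$, or it also has a neighbor to its left.
\item A vertex $y\in Y$ of degree at least $3$ gets at least $9$ tokens. If its degree is at most $2$, then it has a neighbor to its left, and consequently also one to its right. It then gets at least $10$ tokens, unless its neighbors are some $x\in X$ and some $z\in Z$, in which case it gets $8$.
\end{itemize}
The \textbf{excess} of a vertex of $X\cup Y\cup Z$ is its number of tokens minus $8$. The excesses are nonnegative and sum to at most $6|E|-24q$. A vertex of $X\cup Z$ with $d\ge2$ neighbors in $Y$ has excess at least $2d-2\ge d$. Discard the neighbors in $Y$ of all such vertices, and discard every $y$ of positive excess. At most $6|E|-24q$ vertices are discarded. By~\eqref{eq:triple}, the remaining vertices of $Y$ form triples of $T$ with their neighbors, and these triples are disjoint.

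So if there are at most $(1-\gamma)q$ disjoint triples, then $\OPT\ge(4+\gamma/6)q$. The theorem follows with $\eps_0=\gamma/25$.
\qed
\end{proof}

The constraints (A) are there to stop a vertex from relying on two neighbors in its own layer. We now show that slightly fewer constraints can never do this: almost all vertices can then be served along disjoint paths.

Fix $r$ permutations of $V$ and any linear order $<$ on $V$. For $u<v$, let the \textbf{label} $c(u,v)\subseteq[r]$ be the set of permutations in which $u$ precedes $v$. A \textbf{chain} of length $\ell$ is a sequence $v_0<v_1<\dots<v_\ell$ with
\[
c(v_0,v_1)\supseteq c(v_1,v_2)\supseteq\dots\supseteq c(v_{\ell-1},v_\ell).
\]
In every permutation $j$, an inner vertex $v_i$ of a chain is preceded by $v_{i-1}$ or by $v_{i+1}$. Indeed, if $j\notin c(v_{i-1},v_i)$, then $j\notin c(v_i,v_{i+1})$.

Let $D_r$ be the number of downward closed families of subsets of $[r]$. The next lemma adapts the pigeonhole argument used for shift graphs and monotone paths in~\cite{FHRT,MS}.

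\begin{lemma}\label{lem:chain}
Let $\ell\ge2$. Every set of more than $D_r^{\ell-1}$ vertices contains a chain of length $\ell$, and one can be found in polynomial time. In particular, all but at most $D_r$ vertices of $V$ are the middle vertex of some chain of length $2$.
\end{lemma}
\begin{proof}
Consider only chains inside the given set. For a vertex $v$ of the set, let $\mathcal{F}_i(v)$ be the family of all $A\subseteq[r]$ such that some chain of length $i$ ends at $v$ and has a last label containing $A$. This family is downward closed. Hence two vertices $u<v$ satisfy $\mathcal{F}_i(u)=\mathcal{F}_i(v)$ for all $1\le i<\ell$.

Put $A=c(u,v)$, so that $A\in\mathcal{F}_1(v)$. If $i<\ell$ and $A\in\mathcal{F}_i(v)=\mathcal{F}_i(u)$, then a chain of length $i$ ending at $u$ can be extended by $v$, which shows $A\in\mathcal{F}_{i+1}(v)$. By induction there is a chain of length $\ell$. It can be found by a longest path computation in the acyclic digraph whose nodes are the pairs $u<v$.

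For the last statement, apply the case $\ell=2$ to the set of vertices that are not the middle of any chain of length $2$.
\qed
\end{proof}

\begin{theorem}\label{thm:ptas}
For every $\eps\in(0,1)$ there is a constant $s$ such that NCOC has a polynomial-time $(1+\eps)$-approximation on instances with at most $\theta(n)-s$ constraints.
\end{theorem}
\begin{proof}
Let $\ell=\lceil5/\eps\rceil$ and $s=\log(4\ell)$. Extend each constraint to a permutation of $V$ by appending the missing vertices. Any solution of the extended instance solves the original one.

Remove vertex-disjoint chains of length $\ell$ from $V$ until at most $D_r^{\ell-1}$ vertices remain, and join consecutive vertices of each chain. This uses fewer than $n$ edges and serves all demands of the inner vertices. At most $2n/\ell+D_r^{\ell-1}$ vertices are not inner vertices. By Lemma~\ref{lem:chain}, all but at most $D_r$ of them can be served with two edges each. We serve the rest with at most $r$ edges each. The total is at most
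\[
n+4n/\ell+2D_r^{\ell-1}+rD_r .
\]

Hansel~\cite{Hansel} proved that $D_r\le3^{\binom{r}{\lfloor r/2\rfloor}}$, which gives $\log D_r\le 2^{r+1}/\sqrt r$. The right side increases with $r$, and $\theta(n)-s\ge\log\log n$ for large $n$. Therefore
\[
\log D_r\le\frac{2^{\theta(n)-s+1}}{\sqrt{\log\log n}}=\frac{\log n}{2\ell}.
\]
Thus $D_r^\ell\le\sqrt n$, and we have used at most $(1+4\eps/5+o(1))n$ edges. By~\eqref{eq:basic}, the original instance has $\OPT\ge n-r$.
\qed
\end{proof}

\subsection{The factor 2}\label{sec:two}

If each vertex buys a minimum serving set for itself, then by~\eqref{eq:basic} we lose at most a factor of $2$. The loss occurs when the optimum uses each edge at both ends and we do not. The next theorem shows that it is NP-hard to avoid.

\begin{theorem}\label{thm:two}
There is an absolute constant $c$ such that, for every fixed $\eps\in(0,1/2]$, NCOC is NP-hard to approximate within $2-\eps$ on instances with at most $2^{(1/\eps)^c}\log\log n$ constraints, each a permutation of $V$.
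\end{theorem}
\begin{proof}
We reduce from \textbf{Label Cover}. An instance consists of a simple graph $H$ without isolated vertices, a nonempty set of labels for each vertex, and a map $\pi_{e,u}$ defined on the labels of $u$ for each edge $e$ and each end $u$ of $e$. A labeling $\alpha$ satisfies $e=uv$ if $\pi_{e,u}(\alpha(u))=\pi_{e,v}(\alpha(v))$. Let $\delta=\eps/5$. By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, in the bounded-degree form of~\cite{Feige}, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a $\delta$ fraction. This holds even when the maximum degree $\Delta$, the number of labels and the size of the common range of the maps are all $(1/\delta)^{O(1)}$. Choose a power of two $q=(1/\delta)^{O(1)}$ with $q\ge1/\delta$, large enough that we can regard the range as a subset of the field $\F_q$.

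We replace each vertex of $H$ by many copies, and represent each label of a copy by a star. The constraints force every copy of small degree to pay for one whole star. Two stars can share an edge only if their labels are consistent.

\paragraph{Stars.}
Let $I=\F_q\times\F_q^2$, and define a symmetric map $\chi:I\times I\to\F_q$ by
\[
\chi\big((s,x),(t,y)\big)=s+t+\langle x,y\rangle .
\]
Fix $f\in\F_q$. For each $i\in I$ there are exactly $q^2$ elements $j$ with $\chi(i,j)=f$. For distinct $i,i'$ there are at most $q$ elements $j$ with $\chi(i,j)=\chi(i',j)=f$. For $A\subseteq I$, let $d_A(j)$ be the number of $i\in A$ with $\chi(i,j)=f$. The two counts give
\[
\sum_{j\in I}\Big(d_A(j)-\frac{|A|}{q}\Big)^2=\sum_{j\in I}d_A(j)^2-q|A|^2\le q^2|A| .
\]
By Cauchy--Schwarz we obtain the usual mixing bound: for all $A,B\subseteq I$,
\begin{equation}\label{eq:mixing}
\big|\{(i,j)\in A\times B:\chi(i,j)=f\}\big|\le\frac{|A||B|}{q}+q\sqrt{|A||B|}.
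\end{equation}

Let $W=V(H)\times I$. For $w=(u,i)\in W$ and a label $\alpha$ of $u$, put
\begin{align*}
\Gamma(w)&=\{(v,j): uv\in E(H),\ j\in I\},\\
N_\alpha(w)&=\{(v,j)\in\Gamma(w):\chi(i,j)=\pi_{uv,u}(\alpha)\}.
\end{align*}
The relation $\Gamma$ is symmetric, and $|\Gamma(w)|\le K$, where $K=\Delta q^3$. Every set $N_\alpha(w)$ has size $d(w)=q^2\deg_H(u)$. Put $m=q^5|E(H)|$. Then $\sum_w d(w)=2m$ and $|W|\le2m/q^2$.

\paragraph{Constraints.}
Greedily find a coloring $\kappa$ of $W$ with $g=K^2+1$ colors that is injective on each set $\Gamma(w)\cup\{w\}$. The vertex set $V$ consists of $W$ and $g$ further vertices $h_1,\dots,h_g$, called \textbf{hubs}.

A \textbf{test} for $w$ is now a set $S\subseteq\Gamma(w)$ that meets $N_\alpha(w)$ for every label $\alpha$. The block of $(S,w)$ lists $S$ and then $w$, and its class is the pair $(\kappa(S),\kappa(w))$. Different blocks of one class belong to different vertices $w$, since $\kappa$ is injective on $\Gamma(w)$. These vertices have the same color, so their sets $\Gamma(w)\cup\{w\}$ are disjoint. Thus the blocks of a class are disjoint.

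For each nonempty class, take a $(3K+1)$-suitable family of permutations of its blocks from Lemma~\ref{lem:suitable}(a). Each permutation gives one constraint, which lists
\begin{enumerate}
\item the hubs $h_k$ with $k\in\kappa(S)$, a nonempty set determined by the class;
\item the blocks of the class, in the order of the permutation;
\item the remaining hubs, and then the remaining vertices of $W$.
\end{enumerate}
The number of constraints is at most $g2^g\cdot O(K2^{3K}\log\log n)$. This is at most $2^{(1/\eps)^c}\log\log n$ for a suitable absolute constant $c$.

\paragraph{Completeness.}
Let $\alpha$ satisfy all edges of $H$. Join each $w=(u,i)$ to all of $N_{\alpha(u)}(w)$. Each of these edges is chosen by both of its ends, so there are $m$ of them. Add a clique on the hubs, and join each $w\in W$ to $h_{\kappa(w)}$. In each constraint, the vertices of a test come after their hubs, and the last vertex of a block has a neighbor in its test. The vertices in part 3 are served by hubs. Hence, for large $H$,
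\[
\OPT\le m+2m/q^2+g^2\le(1+\delta)m .
\]

\paragraph{Soundness.}
Suppose no labeling satisfies more than a $\delta$ fraction of the edges of $H$, and let $E$ be a feasible edge set. Call $w\in W$ \textbf{light} if its degree in $E$ is at most $3K$, and \textbf{heavy} otherwise. For light $w$, let
\[
R(w)=\{x\in\Gamma(w): wx\in E\text{ or }wh_{\kappa(x)}\in E\}.
\]
We claim that $R(w)\supseteq N_\alpha(w)$ for some label $\alpha$. Otherwise $S=\Gamma(w)\setminus R(w)$ is a test for $w$. At most $3K$ other blocks of its class contain a neighbor of $w$, so in some constraint the block of $(S,w)$ comes before all of them. By the definition of $S$, the vertex $w$ has no neighbor in $S$ and none among the starting hubs. That constraint is violated, which proves the claim. Let $\alpha(w)$ be such a label. For heavy $w$, let $\alpha(w)$ be an arbitrary label.

Each light $w$ now \textbf{marks} one edge of $E$ for each $x\in N_{\alpha(w)}(w)$, either $wx$ or $wh_{\kappa(x)}$. These $d(w)$ edges are distinct because $\kappa$ is injective on $\Gamma(w)$. A heavy $w$ has more than $2K$ edges to vertices outside $\Gamma(w)$, and none of these edges is marked. Counting half of each gives more than $K\ge d(w)$. Therefore
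\begin{equation}\label{eq:count}
|E|\ge\sum_{w\in W}d(w)-M=2m-M,
\end{equation}
where $M$ is the number of edges marked twice.

An edge marked twice joins some $(u,i)$ and $(v,j)$ with $e=uv\in E(H)$ and
\[
\pi_{e,u}(\alpha(u,i))=\chi(i,j)=\pi_{e,v}(\alpha(v,j)).
\]
Fix $e=uv$. Let $A_f=\{i:\pi_{e,u}(\alpha(u,i))=f\}$ and $B_f=\{j:\pi_{e,v}(\alpha(v,j))=f\}$. Consider the random labeling of $H$ in which each vertex independently takes the label of a uniformly random one of its copies. It satisfies $e$ with probability $p_e=q^{-6}\sum_f|A_f||B_f|$. The sets $A_f$ partition $I$, as do the sets $B_f$. So by~\eqref{eq:mixing} and Cauchy--Schwarz, the contribution of $e$ to $M$ is at most
\[
\sum_{f\in\F_q}\Big(\frac{|A_f||B_f|}{q}+q\sqrt{|A_f||B_f|}\Big)\le q^5p_e+q^4 .
\]
Since $\sum_ep_e\le\delta|E(H)|$, we get $M\le(\delta+1/q)m\le2\delta m$. By~\eqref{eq:count}, $\OPT\ge(2-2\delta)m$.

The ratio between the two cases is at least $(2-2\delta)/(1+\delta)\ge2-4\delta>2-\eps$.
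\qed
\end{proof}

The next theorem shows that neither the constant $2$ nor the order $\log\log n$ can be improved. It also shows that, unless $\mathrm{P}=\mathrm{NP}$, the coefficient of $\log\log n$ in Theorem~\ref{thm:two} must be at least exponential in $1/\eps$ as $\eps\to0$.

\begin{theorem}\label{thm:twoalg}
NCOC has a $2$-approximation algorithm that runs in time $2^r(nr)^{O(1)}$, which is polynomial for $r=O(\log n)$. For every fixed $C\ge2$, on instances with $r\le C\log\log n$, ratio $2-1/(3\lceil\log C\rceil+9)$ is achievable in polynomial time.
\end{theorem}
\begin{proof}
Dynamic programming over subsets of the demands of $v$ finds a minimum serving set of $v$ within the stated time. It also finds a minimum serving set containing a prescribed vertex, if there is one. Call a pair $uv$ \textbf{mutual} if each of $u,v$ lies in some minimum serving set of the other. The algorithm finds a maximal matching $M$ of mutual pairs. It then joins each vertex to a minimum serving set, chosen to contain its partner if the vertex is matched. This uses at most $\sum_v\tau(v)-|M|$ edges, so the ratio is at most $2$ by~\eqref{eq:basic}.

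Now let $r\le C\log\log n$ and $k=\lceil\log C\rceil+3$. We claim that only $n^{o(1)}$ vertices have $\tau(v)>k$. Extend the constraints to permutations by appending the missing vertices, and consider a nonempty $R\subseteq[r]$.
\begin{itemize}
\item Of any two vertices, one precedes the other in at least half of the permutations in $R$. So, with at most one exception, each vertex is preceded by a single other vertex in at least half of $R$.
\item If $|R|\le\frac12\log\log n$, then $D_{|R|}\le2^{2^{|R|}}\le2^{\sqrt{\log n}}$. By Lemma~\ref{lem:chain}, with at most this many exceptions, each vertex can be served in all of $R$ by two vertices.
\end{itemize}
Over all $R$ there are at most $2^r(1+2^{\sqrt{\log n}})=n^{o(1)}$ exceptions. Any other vertex can use the first item $\lceil\log C\rceil+1$ times, each time on the permutations in which it is still unserved, and then use the second item. This proves the claim.

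Fix an optimal solution, with degrees $\deg(v)\ge\tau(v)$, and let
\[
\eta=\sum_v(\deg(v)-\tau(v))=2\,\OPT-\sum_v\tau(v).
\]
Call $v$ \textbf{tight} if $\deg(v)=\tau(v)\le k$. If $v$ is not tight and $\tau(v)\le k$, then $\deg(v)\le(k+1)(\deg(v)-\tau(v))$. If $\tau(v)>k$, we use $\deg(v)\le r+(\deg(v)-\tau(v))$. So at most $(k+1)\eta+n^{o(1)}$ edges of the optimum have an end that is not tight.

An edge of the optimum with two tight ends is mutual. By maximality, one of its ends is matched in $M$, and that end has degree at most $k$. So there are at most $2k|M|$ such edges. Altogether,
\[
\OPT\le2k(\eta+|M|)+n^{o(1)} .
\]
As $\OPT\ge n-r$, for large $n$ we have $\eta+|M|\ge\OPT/(3k)$. The algorithm uses at most $2\,\OPT-\eta-|M|$ edges.
\qed
\end{proof}

\begin{corollary}
Suppose $\mathrm{P}\ne\mathrm{NP}$, and let $r(n)$ be both $\omega(\log\log n)$ and $O(\log n)$. On instances with at most $r(n)$ constraints, the smallest constant ratio achievable in polynomial time is exactly $2$.
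\end{corollary}

\section{The problem with many constraints}\label{sec:many}

Once $t=r/\log n$ is unbounded, even the serving set of a single vertex becomes hard to optimize. Our lower bound in this range uses the \textbf{randomized Gap Exponential Time Hypothesis} (Gap-ETH)~\cite{Dinur,MR}. It asserts that there are constants $\beta,\gamma>0$ with the following property. For 3-CNF formulas with $m$ variables and $O(m)$ clauses, no randomized algorithm running in time $O(2^{\beta m})$ distinguishes satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

\begin{theorem}\label{thm:loglower}
Assume randomized Gap-ETH. Let $r(n)\le n^{O(1)}$ be an integer function, computable in time $n^{O(1)}$, such that $t=r(n)/\log n$ tends to infinity. For every fixed $\eps\in(0,1)$, no polynomial-time algorithm approximates NCOC within $(1-\eps)\ln t$ on instances with $r(n)$ constraints, even if each is a permutation of $V$.
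\end{theorem}
\begin{proof}
As in~\cite{AAR,HJR}, we make many vertices solve the same hitting set instance. The instance comes from the method of Feige~\cite{Feige}, applied to a game with few questions and long answers. To keep $r$ small, each constraint tests all of these vertices at once, in random order.

Suppose such an algorithm exists, and take a formula with $m$ variables. Let $s$ be a large constant, and put $n=2^{\lceil m/s\rceil}$ and $\lambda=(1-\eps/2)\ln t$. Fix an integer $d\ge2$ such that $\eta=1/(d-1)$ satisfies $(1+\eta)^2(1-\eps/2)\le1-\eps/4$. Asymptotic statements below are for $m\to\infty$.

\paragraph{The game.}
Split the variables into $k\le m$ groups of size at most $2m/k$, where $k$ is chosen below. Assign each clause to an ordered triple of groups that contains its variables. Make $\lceil fk^3\rceil$ copies of a triple that receives a fraction $f$ of the clauses. There are between $k^3$ and $2k^3$ copies in all. The first prover is given a uniformly random copy. It answers with an assignment to the groups of that triple which satisfies the clauses assigned to the triple. (If some triple has no such assignment, we reject the formula.) The second prover is given a random one of the three groups and answers with an assignment to it. The provers win if their answers agree.

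If the formula is satisfiable, they can always win. If every assignment violates a $\gamma$ fraction of the clauses, then the assignment defined by the second prover violates a clause in at least a $\gamma/2$ fraction of the copies. The provers then win with probability at most $1-\gamma/6$.

This is a projection game. Rao~\cite{Rao} proved that the $\ell$-fold repetition of a projection game of value at most $1-\gamma/6$ has value at most $2^{-\Omega(\gamma^2\ell)}$, whatever the size of the alphabet. We can therefore choose $\ell=\Theta(\log\lambda)$, independently of $k$, so that in the second case the repeated game has value at most $\lambda^{-3}$. Set $k=24s\ell$, which is $O(\log m)$.

Let $A$ be the set of questions to the first prover in the repeated game. They are asked uniformly, $|A|$ tends to infinity, and $|A|\le(2k^3)^\ell=t^{o(1)}$. Every question to either prover has at most $2^{6m\ell/k}\le n^{1/4}$ answers. When $a\in A$ can be asked together with a question $b$ to the second prover, and $\sigma$ answers $a$, we write $\sigma|_b$ for the answer to $b$ that agrees with $\sigma$.

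\paragraph{Constraints.}
Let $U$ be the set of pairs $(a,\sigma)$ with $a\in A$ and $\sigma$ an answer to $a$, so that $|U|\le n^{1/4+o(1)}$. Let $W$ consist of $n-|U|$ further vertices, and let $V=U\cup W$. We draw $r(n)$ constraints independently, each as follows.
\begin{enumerate}
\item Draw a question $b$ to the second prover. Draw $a_1,\dots,a_d$ independently from the distribution of the first question given $b$.
\item Draw a uniformly random map $z$ from the answers to $b$ into $[d]$, and let $S=\{(a_i,\sigma)\in U: i\in[d],\ z(\sigma|_b)=i\}$.
\item List $S$, then $W$ in uniformly random order, then $U\setminus S$.
\end{enumerate}

\paragraph{Completeness.}
A satisfying assignment selects one pair $(a,\sigma)$ for each $a\in A$. The selected answers to $a_1,\dots,a_d$ have the same restriction to $b$, so every possible $S$ contains a selected pair. Put a clique on $U$ and join all selected pairs to all of $W$. This is feasible, and it shows that $\OPT\le(|A|+1)|W|$.

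\paragraph{Soundness.}
Suppose the repeated game has value at most $\lambda^{-3}$. Fix $w\in W$ and $X\subseteq V\setminus\{w\}$ with $|X\cap U|\le\lambda|A|$ and $|X\cap W|\le2\lambda|A|$. We bound from below the probability that $w$ precedes all of $X$ in one random constraint.

Let $L(a)=\{\sigma:(a,\sigma)\in X\}$ and $\Lambda=\sum_i|L(a_i)|$. The mean of $\Lambda$ is at most $d\lambda$. By Markov's inequality, $\Lambda\le(1+\eta)d\lambda$ with probability at least $\eta/2$. A \textbf{collision} between indices $i\ne i'$ is a pair $\sigma\in L(a_i)$, $\sigma'\in L(a_{i'})$ with $\sigma|_b=\sigma'|_b$.

Consider the following strategy. The first prover, given $a$, answers with a random member of $L(a)$. The second, given $b$, draws a first question $a'$ conditioned on $b$ and answers with the restriction of a random member of $L(a')$. They answer arbitrarily when a list is empty. For fixed $i\ne i'$, their winning probability is at least $(2d\lambda)^{-2}$ times the probability that $\Lambda\le2d\lambda$ and there is a collision between $i$ and $i'$. Summing over pairs of indices, the probability that $\Lambda\le2d\lambda$ and some collision occurs is at most $d^2(2d\lambda)^2\lambda^{-3}=o(1)$.

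Hence, with probability at least $\eta/4$, there is no collision and $\Lambda\le(1+\eta)d\lambda$. In that case $X\cap S=\emptyset$ holds provided $z$ avoids one specified value at each of at most $\Lambda$ arguments. Since $(1-1/d)^d\ge e^{-(1+\eta)}$,
\[
\Pr[X\cap S=\emptyset]\ge\frac\eta4\Big(1-\frac1d\Big)^{(1+\eta)d\lambda}\ge\frac\eta4\,e^{-(1+\eta)^2\lambda}\ge\frac\eta4\,t^{-1+\eps/4}.
\]
Independently, $w$ precedes all of $X\cap W$ with probability at least $1/(2\lambda|A|+1)=t^{-o(1)}$. So $w$ precedes all of $X$ with probability at least $t^{-1+\eps/5}$.

The probability that this happens in none of the $t\log n$ constraints is at most $\exp(-t^{\eps/5}\log n)$. The number of pairs $(w,X)$ is at most $n(n+1)^{3\lambda|A|}=\exp(t^{o(1)}\log n)$. So with probability $1-o(1)$, for every such pair there is a constraint in which $w$ precedes all of $X$. Suppose this holds and that no sampled $S$ is empty, so that no vertex of $W$ starts a constraint. Then in any feasible graph, each $w\in W$ has more than $\lambda|A|$ neighbors in $U$ or more than $2\lambda|A|$ neighbors in $W$. It follows that $\OPT\ge\lambda|A||W|$.

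\paragraph{Deciding the formula.}
If some sampled $S$ is empty, we reject. This never happens for a satisfiable formula. Otherwise we run the approximation algorithm and accept if it uses fewer than $\lambda|A||W|$ edges. For large $m$ we have $(1-\eps)(|A|+1)\ln t<\lambda|A|$, so the decision is correct with probability $1-o(1)$. The running time is $n^{O(1)}=2^{O(m/s)}$, where the constant in the exponent does not depend on $s$. For large $s$ this contradicts Gap-ETH.
\qed
\end{proof}

For the matching algorithm we follow Cygan~et~al.~\cite{CKW}: be greedy until little is left, and finish exactly. Doing so at each vertex separately would give ratio $2\ln t+O(1)$. To avoid the factor $2$ we run one greedy phase for the whole graph, weighting each vertex by an estimate of its cost in the exact phase.

\begin{theorem}\label{thm:logupper}
For $r\ge\log n$, NCOC has a deterministic polynomial-time approximation algorithm with ratio $\ln(r/\log n)+5$.
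\end{theorem}
\begin{proof}
For each vertex $v$ that has a demand, we maintain an integer $\mu_v\le\tau(v)$, initially $1$. Let $\mu=\sum_v\mu_v$, so that $\mu\le2\,\OPT$ by~\eqref{eq:basic}. Starting from the empty graph, do the following.
\begin{enumerate}
\item Give each demand of $v$ weight $\mu_v$. While the unserved demands have total weight more than $\mu\log n$, add an edge that serves the largest unserved weight.
\item For each $v$, split its $\rho_v$ unserved demands into at most $\lceil\rho_v/\log n\rceil$ batches of size at most $\lceil\log n\rceil$. Find a smallest set serving each batch by dynamic programming.
\item If some batch of some vertex $v$ needs more than $\mu_v$ vertices, increase $\mu_v$ by one and start again from the empty graph. Otherwise join each $v$ to the sets found for it, and stop.
\end{enumerate}
No batch of $v$ needs more than $\tau(v)$ vertices. So $\mu_v\le\tau(v)\le r$ is maintained, and there are at most $nr$ restarts.

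Consider the last run. The total weight is initially at most $\mu r$, and each greedy step removes at least a $1/\OPT$ fraction of what remains. Step 1 therefore adds at most $\lceil\OPT\ln t\rceil\le(\ln t+1)\OPT$ edges. Step 3 adds at most
\[
\sum_v\mu_v\Big(1+\frac{\rho_v}{\log n}\Big)\le2\mu\le4\,\OPT
\]
edges.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAR}
D.~Angluin, J.~Aspnes, and L.~Reyzin.
Network construction with subgraph connectivity constraints.
\emph{J. Comb. Optim.} 29, 2015.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM} 45, 1998.

\bibitem{CKNSSW}
J.~Chen, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, O.~Such\'y, and M.~Weller.
Polynomial-time data reduction for the subset interconnection design problem.
\emph{SIAM J. Discrete Math.} 29, 2015.

\bibitem{CMTV}
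G.~Chockler, R.~Melamed, Y.~Tock, and R.~Vitenberg.
Constructing scalable overlays for pub-sub with many topics.
In \emph{PODC}, 2007.

\bibitem{CHK}
M.~Cygan, M.~M. Halld\'orsson, and G.~Kortsarz.
Tight bounds on subexponential time approximation of set cover and related problems.
arXiv:2008.05374, 2020.

\bibitem{CKW}
M.~Cygan, {\L}.~Kowalik, and M.~Wykurz.
Exponential-time approximation of weighted set cover.
\emph{Inform. Process. Lett.} 109, 2009.

\bibitem{Dinur}
I.~Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
ECCC TR16-128, 2016.

\bibitem{Dushnik}
B.~Dushnik.
Concerning a certain set of arrangements.
\emph{Proc. Amer. Math. Soc.} 1, 1950.

\bibitem{Feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
\emph{J. ACM} 45, 1998.

\bibitem{FHRT}
Z.~F\"uredi, P.~Hajnal, V.~R\"odl, and W.~T. Trotter.
Interval orders and shift graphs.
In \emph{Sets, Graphs and Numbers}, Colloq. Math. Soc. J\'anos Bolyai 60, 1992.

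\bibitem{FK}
Z.~F\"uredi and J.~Kahn.
On the dimensions of ordered sets of bounded degree.
\emph{Order} 3, 1986.

\bibitem{Hansel}
G.~Hansel.
Sur le nombre des fonctions bool\'eennes monotones de $n$ variables.
\emph{C. R. Acad. Sci. Paris} 262, 1966.

\bibitem{HM}
S.~Ho\c{s}ten and W.~D. Morris.
The order dimension of the complete graph.
\emph{Discrete Math.} 201, 1999.

\bibitem{HJR}
Y.~Huang, M.~V. Janardhanan, and L.~Reyzin.
Network construction with ordered constraints.
arXiv:1702.07292, 2017.

\bibitem{Kierstead}
H.~A. Kierstead.
On the order dimension of 1-sets versus $k$-sets.
\emph{J. Combin. Theory Ser. A} 73, 1996.

\bibitem{KlSp}
D.~J. Kleitman and J.~Spencer.
Families of $k$-independent sets.
\emph{Discrete Math.} 6, 1973.

\bibitem{KS}
E.~Korach and M.~Stern.
The clustering matroid and the optimal clustering tree.
\emph{Math. Program.} 98, 2003.

\bibitem{LZ}
B.~Lin and X.~Zheng.
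Near-logarithmic inapproximability of parameterized set cover.
arXiv:2609.19623, 2026.

\bibitem{MR}
P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In \emph{ICALP}, 2017.

\bibitem{MS}
G.~Moshkovitz and A.~Shapira.
Ramsey theory, integer partitions and a new proof of the Erd\H{o}s--Szekeres theorem.
\emph{Adv. Math.} 262, 2014.

\bibitem{Petrank}
E.~Petrank.
The hardness of approximation: gap location.
\emph{Comput. Complexity} 4, 1994.

\bibitem{Rao}
A.~Rao.
Parallel repetition in projection games and a concentration bound.
\emph{SIAM J. Comput.} 40, 2011.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM J. Comput.} 27, 1998.

\bibitem{SW}
A.~Scott and D.~R. Wood.
Better bounds for poset dimension and boxicity.
arXiv:1804.03271, 2018.

\bibitem{Spencer}
J.~Spencer.
Minimal scrambling sets of simple orders.
\emph{Acta Math. Acad. Sci. Hungar.} 22, 1971.

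\end{thebibliography}

\end{document}
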